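# Learning Conserved Networks from Faulty Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** The topology of a conserved network can be learned from its edge flows by principal component analysis followed by graph realization. Graph realization needs exact input, so one faulty meter or unmetered leak can defeat this procedure. We give a deterministic algorithm that tolerates an arbitrary error of rank $k$ together with small dense noise. Its running time is a fixed polynomial in the number $e$ of edges, whatever the value of $k$. For a network of treewidth $w$, the output is correct up to 2-isomorphism and $O(kw\log^4 e)$ node splits and merges. For planar networks the bound is $O(\sqrt{ke}\log^4 e)$. For arborescence networks, all but $O(k\log^6 e)$ nodes are recovered exactly. An error of order $k$ is unavoidable. The main tool is a polylogarithmic approximation algorithm for dividing a Gaussian vector into two large parts of least mutual information.

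---

Networks that carry water, power or gas are often better metered than mapped. Since the flows balance at every junction, the readings contain information about the topology. Rajeswaran and Narasimhan [2] estimated the balance equations by principal component analysis (PCA) and converted them into a graph by graph realization. Satya Jayadev, Narasimhan and Bhatt [1] developed this approach through the conservation graph, and proved that noise-free flows determine an arborescence network in polynomial time. Other methods use measurements of nodal potentials [3, 4].

The methods of [1, 2] need every entry of an f-cutset matrix to be rounded correctly. Averaging removes random noise, but it does not remove a leak, a theft or a broken meter. Each of these is an error of rank one, and such an error can change every entry of the matrix. Robust forms of PCA remove gross errors under incoherence or general position assumptions [5, 6]. We allow errors that cannot be removed, and ask whether $k$ of them can be made to spoil only about $k$ nodes.

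In matroid terms, the task is to find a graph from a low-rank perturbation of its cut space. These perturbations are central to matroid minor theory [7]. The algorithms of [8, 9] work with them, but take the graph as part of the input. Guenin and Heo [10] recognize rank-one lifts of graphic matroids over the binary field. The algorithm of Oum and Seymour [11] finds low-order separations in a perturbed graph of small treewidth, in time exponential in $k$. We know of no earlier reconstruction guarantee with running time polynomial in both $k$ and $e$.

This paper makes four contributions: (i) a polynomial time algorithm that reconstructs networks with loops from faulty flows, with near-optimal error when the treewidth is bounded, (ii) exact recovery of all but $k\,\mathrm{polylog}(e)$ nodes of an arborescence network, (iii) an approximation algorithm for balanced partitions of least Gaussian mutual information, and (iv) an extension to measurements with Gaussian noise of any fixed variance.

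## 1. Conservation Graphs

As in [1], the conservation graph is obtained by merging all sources and sinks of a network into an environment node $E$. The other nodes are *internal*. Graphs are directed, may have self-loops and parallel edges, and have labelled edges. The unknown graph has $e\ge2$ edges. Exponentials are written $\exp$.

The row of the incidence matrix belonging to a node is its *balance*. The balances span the cut space $B(G)$, and the conserved flows form $Z(G)=B(G)^\perp$. Let $r(G)=\dim B(G)$, and let $\Pi_G$ be the orthogonal projector onto $B(G)$. Graphs with the same cut space are *equivalent*. Flows cannot distinguish them, and they are 2-isomorphic by Whitney's theorem [12].

An *edit* merges two nodes or, inversely, splits one node into two. Let $\delta(G,H)$ be the least number of edits that turn $G$ into $H$, where passing to an equivalent graph is free at any stage. We also use
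$$d(G,H)=\operatorname{rank}(\Pi_G-\Pi_H)=r(G)+r(H)-2\dim\big(B(G)\cap B(H)\big).$$
An edit changes the projector by rank at most one, so $d\le\delta$. For any two orthogonal projectors,
$$\Pi-\Pi'=\Pi(I-\Pi')-(I-\Pi)\Pi'. \tag{1}$$
The two terms have orthogonal row spaces and orthogonal column spaces. Their nonzero singular values together are therefore those of $\Pi-\Pi'$.

For a partition $(P,Q)$ of the edges, $G|P$ is obtained by deleting $Q$, and $G/P$ by contracting $P$. The *order* of the partition is
$$\lambda_G(P)=r(G|P)+r(G|Q)-r(G).$$
It is at most the number of nodes meeting both $P$ and $Q$. We use the following facts about treewidth, which does not increase under taking minors.

- A graph with $p\ge2$ edges has a partition with $|P|,|Q|\ge p/3$ and $\lambda_G(P)\le\operatorname{tw}(G)+1$. This follows from the bound $\operatorname{tw}+1$ on branch-width [13].
- A graph with $p$ edges and no $K_h$ minor has treewidth $O_h(\sqrt p)$ [14].

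**Lemma 1.** *Let $G$ have at most $e$ edges, partitioned into $P$ and $Q$.*

*(a) $\delta(G,\ G|P\sqcup G/P)\le2\lambda_G(P)$.*

*(b) Every $c\in B(G|P)$ extends to a vector of $B(G)$ of norm at most $e\|c\|$. Every $z\in Z(G/Q)$ extends to a vector of $Z(G)$ of norm at most $e\|z\|$.*

*(c) The block $(\Pi_G)_{PP}$ has rank $r(G|P)$. Exactly $\lambda_G(P)$ of its eigenvalues lie in $(0,1)$, and these lie in $[e^{-2},1-e^{-2}]$.*

**Proof.** (a) A merge either joins two components, which is free, or lowers $r$ by one. Merges turn $G|P\sqcup G|Q$ into $G$, and $G|Q$ into $G/P$. In both cases $r$ falls by $\lambda_G(P)$.

(b) Extend a spanning forest of $G|P$ to one of $G$. Give the added edges the value zero, and let the forest values determine the remaining entries. For $z$, route the imbalances along a spanning forest of $G|Q$. In both cases each entry is a sum of original entries with coefficients $0,\pm1$, which gives the bound.

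(c) The block has range $B(G|P)$. For $c$ in this range, with extension $\tilde c$,
$$c^T(\Pi_G)_{PP}\,c\ \ge\ \langle\tilde c,(c,0)\rangle^2/\|\tilde c\|^2\ \ge\ e^{-2}\|c\|^2 .$$
The same argument applies to $(I-\Pi_G)_{PP}$, whose range is $Z(G/Q)$. The number of eigenvalues in $(0,1)$ is $r(G|P)-r(G/Q)=\lambda_G(P)$. **Q.E.D.**

**Lemma 2.** *Let $G$ and $H$ have the same set of at most $e$ edges, and let $d=d(G,H)$.*

*(a) $d(G|P,H|P)+d(G/P,H/P)\le d$, and $|\lambda_G(P)-\lambda_H(P)|\le3d$.*

*(b) If at most $k$ singular values of $\Pi_G-\Pi_H$ exceed $e^{-6}$, then $d\le6k/5$.*

**Proof.** (a) For a subspace $V$, let $V'$ be its projection onto $P$, and let $V''$ consist of its vectors that vanish on $P$. Then $\dim V=\dim V'+\dim V''$. For $V=B(G)$ these spaces are $B(G|P)$ and $B(G/P)$. The first claim follows from $(U\cap V)'\subseteq U'\cap V'$ and $(U\cap V)''=U''\cap V''$. Each of the three ranks in $\lambda$ then differs by at most $d$.

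(b) Let $M=\Pi_H(I-\Pi_G)$ have rank $a$. Choose $a$ balances $b_i$ of $H$ and $a$ signed cycles $z_j$ of $G$ for which the integer matrix $(b_i^Tz_j)=(b_i^TMz_j)$ is nonsingular. Its determinant has modulus at least one, and all these vectors have norm at most $\sqrt e$. By Hadamard's inequality, the nonzero singular values of $M$ have product at least $e^{-a}$.

Exchanging $G$ and $H$ and using (1), the $d$ nonzero singular values of $\Pi_G-\Pi_H$ have product at least $e^{-d}$. None exceeds one, so $6(d-k)\le d$. **Q.E.D.**

## 2. Problem Formulation and Approach

PCA returns an orthogonal projector $\widehat\Pi$ onto an estimated space of conservation laws. We call it *$(k,\eta)$-close* to $G$ if at most $k$ singular values of $\widehat\Pi-\Pi_G$ exceed $\eta$. Equivalently, the error is an arbitrary matrix of rank at most $k$ plus a matrix of norm at most $\eta$. Section 6 shows that this covers faulty meters, corrupted samples, leaks, drifts and insufficient excitation.

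Let $\tau(k)$ be the largest value of $\sum_i(\operatorname{tw}(G_i)+1)$ over families of at most $k$ minors $G_i$ of $G$ with disjoint nonempty edge sets.

**Theorem 1.** *There is a deterministic polynomial time algorithm which, given only a projector that is $(k,e^{-66})$-close to $G$, returns a graph $H$ with*
$$\delta(G,H)=O\big(\tau(k)\log^4e\big).$$
*In particular, $\delta(G,H)=O(k(w+1)\log^4e)$ if $G$ has treewidth $w$, and $\delta(G,H)=O_h(\sqrt{ke}\,\log^4e)$ if $G$ has no $K_h$ minor.*

The last bound follows from the first by the Cauchy–Schwarz inequality. It applies to planar networks, whose conservation graphs have no $K_6$ minor. In general, forming the conservation graph raises the treewidth by at most one.

For arborescence networks we also remove the ambiguity of 2-isomorphism. Edges in series carry equal flows and cannot be ordered, so we exclude them.

**Theorem 2.** *Suppose also that $G$ comes from an arborescence network in which every internal node has at least two outgoing edges. Then one can compute in polynomial time a list of nodes, each specified by its incoming and outgoing edges. The list contains all but $O(k\log^6e)$ of the internal nodes of $G$, and at most $O(k\log^6e)$ other entries.*

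The algorithm tests whether the data describe a graph. If they do not, it divides the edges into two parts and repeats. Dividing only the parts that fail an exact test is a device used in approximating graph genus [15].

Two difficulties arise here. First, a single fault can affect every part. We avoid this by ordering the parts and conditioning each on its predecessors, after which only $O(k)$ parts are affected. Second, the separations of $G$ must be found without knowing $G$. We find them by minimizing a mutual information.

## 3. Network Reconstruction from Faulty Flows

### 3.1 Estimating minors of the conservation graph

For a positive definite matrix $S$ and disjoint index sets $P,C$, let $S[P|C]=S_{PP}-S_{PC}S_{CC}^{-1}S_{CP}$. This Schur complement satisfies
$$x^TS[P|C]\,x=\min\{y^TSy:\ y_P=x,\ \operatorname{supp}y\subseteq C\cup P\}. \tag{2}$$
For a partition $(P,Q)$, put
$$J_S(P)=\log\det S_{PP}+\log\det S_{QQ}-\log\det S .$$
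This is twice the mutual information between the two parts of a Gaussian vector with covariance $S$. Finally, let $D(S,T)=\sum_l|\log\xi_l|$, where the $\xi_l$ are the eigenvalues of $T^{-1}S$.

In an ordered partition of the indices, $C_P$ denotes the union of the parts preceding $P$.

**Lemma 3.** *Let $S,T$ be positive definite, of order at most $e$.*

*(a) For every ordered partition, $\sum_P D(S[P|C_P],T[P|C_P])\le D(S,T)$.*

*(b) $|J_S(P)-J_T(P)|\le D(S,T)$ for every $P$.*

*(c) Let $\Pi,\Pi'$ be orthogonal projectors such that at most $k$ singular values of $\Pi-\Pi'$ exceed $\varepsilon/(2e)$. Then $D(\Pi+\varepsilon I,\Pi'+\varepsilon I)\le k\log(1+1/\varepsilon)+1$.*

**Proof.** We first note that
$$D(S,T)=\min\{\log\det S+\log\det T-2\log\det K:\ 0\prec K\preceq S,\ K\preceq T\}.$$
Indeed, a congruence makes $T=I$ and $S=\operatorname{diag}(\xi_l)$. Hadamard's inequality then gives $\det K\le\prod_l\min(1,\xi_l)$, and a diagonal $K$ attains this. Fix a minimizer $K$.

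(a) By (2), $K[P|C_P]$ lies below both $S[P|C_P]$ and $T[P|C_P]$. Sum the resulting bounds, using $\prod_P\det S[P|C_P]=\det S$ and its analogues for $T$ and $K$.

(b) Let $a=\log\det S-\log\det K$. The same factorization shows that $\log\det S_{PP}-\log\det K_{PP}\in[0,a]$, and likewise for $Q$. Hence $|J_S(P)-J_K(P)|\le a$. Add the corresponding bound for $T$.

(c) Every eigenvalue satisfies $|\log\xi_l|\le\log(1+1/\varepsilon)$. All but $k$ satisfy $|\xi_l-1|\le1/(2e)$, and each of these contributes at most $1/e$. **Q.E.D.**

Given an ordered partition of the edges, associate with each part $P$ the minor
$$G_P=\big(G|(C_P\cup P)\big)/C_P .$$
To estimate it, put $\varepsilon=e^{-64}$ and $S=\widehat\Pi+\varepsilon I$. Let $\widehat\Pi_P$ project onto the eigenvectors of $S[P|C_P]$ with eigenvalue at least $\varepsilon^{1/2}$. Let $k_P$ be the least integer for which $\widehat\Pi_P$ is $(k_P,e^{-7})$-close to $G_P$.

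**Theorem 3.** *If $\widehat\Pi$ is $(k,e^{-66})$-close to $G$, then $\sum_Pk_P\le10k$ for every ordered partition.*

**Proof.** Put $T=\Pi_G+\varepsilon I$. Abbreviate $S_P=S[P|C_P]$, $T_P=T[P|C_P]$ and $\Pi_P=\Pi_{G_P}$. We claim that
$$z^TT_Pz\le\varepsilon e^2\|z\|^2\quad(z\in Z(G_P)),\qquad x^TT_Px\ge e^{-2}\|\Pi_Px\|^2\quad(x\in\mathbb R^P). \tag{3}$$
For the first bound, extend $z$ to a conserved flow on $C_P\cup P$ by Lemma 1(b), and use it in (2). For the second, set $c=\Pi_Px$. Extend it by zero on $C_P$, and then to $\tilde c\in B(G)$ by Lemma 1(b). Every $y$ allowed in (2) has $\langle\tilde c,y\rangle=\|c\|^2$, so $\|\Pi_Gy\|\ge\|c\|/e$.

Let $j_P$ count the eigenvalues of $T_P^{-1}S_P$ outside $[\varepsilon^{1/4},\varepsilon^{-1/4}]$. Lemma 3 gives
$$16\log e\,\sum_Pj_P\le65k\log e+1,$$
so $\sum_Pj_P\le5k$. On a subspace $V$ of codimension $j_P$, the quadratic forms $S_P$ and $T_P$ are within a factor $\varepsilon^{-1/4}$ of each other.

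For unit vectors $z\in V\cap Z(G_P)$ and $x\in V\cap\ker\widehat\Pi_P$, (3) now gives
$$\varepsilon^{1/2}\|\widehat\Pi_Pz\|^2\le z^TS_Pz\le e^2\varepsilon^{3/4},\qquad e^{-2}\|\Pi_Px\|^2\le x^TT_Px\le\varepsilon^{1/4}.$$
Both norms are at most $e\varepsilon^{1/8}=e^{-7}$. By (1), $k_P\le2j_P$. **Q.E.D.**

Parts with $k_P=0$ can be treated by the rounding procedure of [1, 2].

**Lemma 4.** *Given a projector $\widetilde\Pi$ of order at most $e$, one can find in polynomial time a graph $H$ with $\|\widetilde\Pi-\Pi_H\|\le e^{-7}$, or determine that none exists.*

**Proof.** Suppose $H$ exists. By Lemma 1(c), a set $F$ is a forest of $H$ exactly when $\widetilde\Pi_{FF}\succeq\frac12e^{-2}I$. We can therefore find a spanning forest $F$ greedily. Its f-cutset matrix $C_f$ satisfies $(\Pi_H)_{F,\cdot}=(\Pi_H)_{FF}C_f$ and $\|C_f\|\le e$. Hence
$$\|\widetilde\Pi_{FF}^{-1}\widetilde\Pi_{F,\cdot}-C_f\|\le2e^2\cdot e^{-7}(1+e)<\tfrac12,$$
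and rounding gives $C_f$. A digraph with a prescribed f-cutset matrix can be constructed, or shown not to exist, in polynomial time [16, §20.1]. Finally, check the required inequality. If any step fails, no $H$ exists. **Q.E.D.**

### 3.2 Finding a separation of the unknown graph

The function $J_S$ is symmetric and submodular. For general functions of this kind on $p$ elements, given by an oracle, balanced minimization cannot be approximated efficiently within a factor $o(\sqrt{p/\log p})$ [17]. Gaussian mutual information allows much more.

**Theorem 4.** *Let $S$ be positive definite of order $p\ge2$, with spectrum in $[1/\kappa,\kappa]$, where $\kappa\ge2$. Let $J^*$ be the minimum of $J_S$ over partitions with both parts of size at least $p/3$. In time polynomial in $p$ and $\kappa$, one can find a partition with both parts of size at least $p/20$ and*
$$J_S(P)=O\big((J^*+1)\log p\,\log^2(\kappa p)\big).$$

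We use the metric relaxation and region growing of Leighton and Rao [18], and round through an embedding in the line, as is done for vertex separators [19]. The new ingredient is a family of weighted graphs. All their cuts are bounded by $J_S$, and for any embedding in the line one of them is nearly tight on average.

For $t\in\mathbb R^p$ put $x_i=\exp t_i$, $M_t=\operatorname{diag}(x_i)$ and
$$\Phi(t)=\log\det(S+M_t),\qquad R(t)=M_t^{1/2}(S+M_t)^{-1}M_t^{1/2}.$$
Then $0\prec R\prec I$. Differentiating with respect to the added variances, in the spirit of [20], gives
$$\partial_i\Phi=R_{ii},\qquad \partial_jR_{ii}=-R_{ij}^2\quad(j\ne i). \tag{4}$$
More generally, the derivative of $R$ in a direction $u$ is
$$\tfrac12(UR+RU)-RUR,\qquad U=\operatorname{diag}(u). \tag{5}$$

We also have
$$R_{ii}=\frac{x_i}{x_i+v_i},\qquad v_i=S_{ii}-S_{i,-i}\big((S+M_t)_{-i,-i}\big)^{-1}S_{-i,i}\in[1/\kappa,\kappa], \tag{6}$$
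where $-i$ denotes the other indices. Since $R$ and $I-R$ are positive definite, for $j\ne i$,
$$R_{ij}^2\le\min(R_{ii},1-R_{ii})\le\kappa\exp(-|t_i|). \tag{7}$$

Fix $f\in[0,1]^p$ with distinct entries, and write $\Delta_{ij}=|f_i-f_j|$. For $i\ne j$ and $s\in\mathbb R$, define
$$\omega_{ij}(s)=\int_{\mathbb R}R_{ij}(sf+c\mathbf 1)^2\,dc .$$
Applying (7) to both $i$ and $j$, and using $2\max(|t_i|,|t_j|)=|t_i+t_j|+|t_i-t_j|$, we obtain
$$\omega_{ij}(s)\le2\kappa\exp(-|s|\Delta_{ij}/2). \tag{8}$$

**Lemma 5.** *For every $s$ and every partition $(P,Q)$,*
$$\sum_{i\in P,\,j\in Q}\omega_{ij}(s)\le\tfrac12J_S(P).$$

**Proof.** Evaluate at $t=sf+a\mathbf 1_P+b\mathbf 1_Q$, and put $h(a,b)=\|R_{PQ}\|_F^2$. By (4), $h=-\partial_a\partial_b\Phi$. Integrate over a square whose sides tend to infinity. The divergent terms at the four corners cancel, leaving
$$\iint h(a,b)\,da\,db=\log\det S_{PP}+\log\det S_{QQ}-\log\det S=J_S(P).$$

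By (5), $\partial_aR_{PQ}=(\frac12I-R_{PP})R_{PQ}$. The first factor has norm at most $\frac12$, so $|\partial_ah|\le h$. Therefore $h(a,b)\ge\exp(-|a-b|)\,h(b,b)$. Integrating gives $J_S(P)\ge2\int h(b,b)\,db$, which is the claim. **Q.E.D.**

**Lemma 6.** *Let $P_\theta=\{i:f_i>\theta\}$. Then*
$$\int_0^1J_S(P_\theta)\,d\theta=\int_{\mathbb R}\sum_{i<j}\omega_{ij}(s)\,\Delta_{ij}^2\,ds .$$

**Proof.** Define
$$g_i(s)=\int_{\mathbb R}\Big[R_{ii}\big(u\mathbf 1+s(f-f_i\mathbf 1)\big)-\frac{\exp u}{\exp u+1}\Big]du .$$
Here $t_i=u$ does not depend on $s$. By (4),
$$g_i'(s)=\sum_{j\ne i}\omega_{ij}(s)(f_i-f_j),$$
where (7) justifies differentiation under the integral.

As $s\to+\infty$, we have $x_j\to\infty$ if $f_j>f_i$, and $x_j\to0$ if $f_j<f_i$. Thus $v_i$ in (6) tends to $v_i^-=S[i\,|\,\{j:f_j<f_i\}]$. For constant $v$,
$$\int_0^\infty\Big(\frac1{x+v}-\frac1{x+1}\Big)dx=-\log v .$$
Dominated convergence gives $g_i(+\infty)=-\log v_i^-$. Likewise $g_i(-\infty)=-\log v_i^+$, where $v_i^+=S[i\,|\,\{j:f_j>f_i\}]$.

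Let $P=P_\theta$, with complement $Q$. Then $\prod_{i\in P}v_i^+=\det S_{PP}$ and $\prod_{i\in P}v_i^-=\det S/\det S_{QQ}$. In $\sum_{i\in P}g_i'$, the pairs inside $P$ cancel. Hence
$$J_S(P)=\sum_{i\in P}\big(g_i(+\infty)-g_i(-\infty)\big)=\int_{\mathbb R}\sum_{i\in P,\,j\in Q}\omega_{ij}(s)\Delta_{ij}\,ds .$$
Now integrate over $\theta$. The pair $i,j$ is separated on an interval of length $\Delta_{ij}$. **Q.E.D.**

**Proof of Theorem 4.** Put
$$\gamma=\frac1{12\kappa p^3},\quad L=2\log(4\kappa p^2),\quad \Lambda=2L\Big(1+\log\frac1\gamma\Big),\quad q=\lceil\log_2p\rceil,\quad\rho=\frac1{6q}.$$

*Step 1: from a line embedding to a weighted graph.* Suppose all $\Delta_{ij}\ge\gamma$. Define
$$\Omega_{ij}=\frac1\Lambda\int_{|s|\le L/\gamma}\min(1,L/|s|)\,\omega_{ij}(s)\,ds .$$
This is a weighted average of the $\omega_{ij}(s)$. So $\Omega_{ij}\le2\kappa$, and $\Omega$ satisfies the inequality of Lemma 5.

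In Lemma 6, the range $|s|\Delta_{ij}>L$ contributes at most $8\kappa\exp(-L/2)$ for each pair, by (8). The total over all pairs is at most $1$. In the remaining range, $|s|\le L/\gamma$ and $\Delta_{ij}\le\min(1,L/|s|)$. Thus
$$\int_0^1J_S(P_\theta)\,d\theta\le1+\Lambda\sum_{i<j}\Omega_{ij}\Delta_{ij}. \tag{9}$$

*Step 2: from a metric to a line embedding.* Let $\mathcal M$ be the polytope of pseudometrics $\mu$ on the indices with $\mu_{ij}\le1$ and $\sum_j\mu_{ij}\ge p/3$ for every $i$. For $\mu\in\mathcal M$, a ball of radius $1/6$ has at most $4p/5$ points.

Choose a point, and consider the balls $N_0,\dots,N_q$ of radii $0,\rho,\dots,q\rho$ around it. Some $j<q$ has $|N_{j+1}|\le2|N_j|$. Add $N_j$ to an initially empty set $A$, and remove $N_{j+1}$. Repeat within the remaining points until at least $p/10$ points have been removed. Let $A'$ be what remains. Then $|A|\ge p/20$, $|A'|\ge p/10$ and $\mu(A,A')>\rho$.

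Sort the numbers $\min(\mu(i,A),\rho)$, and add $l\gamma$ to the $l$-th smallest. This gives $f\in[0,1]^p$ with
$$\gamma\le\Delta_{ij}\le\mu_{ij}+p\gamma .$$
Since $p\gamma\le\rho/2$, every $P_\theta$ with $\rho/2\le\theta<\rho$ contains $A'$ and avoids $A$. Call these sets *candidates*. Write $\langle\Omega,\mu\rangle=\sum_{i<j}\Omega_{ij}\mu_{ij}$. By (9), some candidate satisfies
$$J_S(P_\theta)\le\frac2\rho\Big(1+\Lambda\big(\langle\Omega,\mu\rangle+1\big)\Big). \tag{10}$$

*Step 3: finding a good metric.* The cut metric $\mu^*$ of an optimal partition belongs to $\mathcal M$. By Lemma 5, $\langle\Omega,\mu^*\rangle\le J^*/2$ for every $\Omega$ constructed above.

Start with all distances equal to one. Given $\mu$, construct $f$, record its candidates, and compute $\widetilde\Omega$ within $p^{-2}$ of $\Omega$ in each entry. Replace $\mu$ by the Euclidean projection of $\mu-\zeta\widetilde\Omega$ onto $\mathcal M$, where $\zeta=(3\kappa p)^{-2}$.

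Since $\|\widetilde\Omega\|_2\le3\kappa p$, a step with $\langle\widetilde\Omega,\mu-\mu^*\rangle>1$ lowers $\|\mu-\mu^*\|_2^2$ by more than $\zeta$. Initially this quantity is less than $p^2$. Within $\lceil9\kappa^2p^4\rceil$ steps we therefore meet a metric with $\langle\widetilde\Omega,\mu-\mu^*\rangle\le1$, and hence with $\langle\Omega,\mu\rangle\le J^*/2+2$. By (10), the best recorded candidate has the required value.

The integrals defining $\Omega$ can be computed to this accuracy on a grid of polynomial size. Indeed, (7) allows truncation to a region of polynomial size, and (5) bounds the derivatives of the integrand. **Q.E.D.**

**Corollary 1.** *Let $\widetilde\Pi$ be $(k',e^{-7})$-close to a graph $G'$ with $p$ edges, where $2\le p\le e$. From $\widetilde\Pi$ one can find in polynomial time a partition with both parts of size at least $p/20$ and*
$$\lambda_{G'}(P)=O\big((k'+\operatorname{tw}(G')+1)\log^3e\big).$$

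**Proof.** Let $\varepsilon'=e^{-5}$, $S'=\widetilde\Pi+\varepsilon'I$ and $T'=\Pi_{G'}+\varepsilon'I$. We have $J_{T'}(P)=\log\det T'_{PP}+\log\det(T'^{-1})_{PP}$. Hence
$$J_{T'}(P)=\sum_\theta\log\Big(1+\frac{\theta(1-\theta)}{\varepsilon'(1+\varepsilon')}\Big),$$
where $\theta$ runs over the eigenvalues of $(\Pi_{G'})_{PP}$. Lemma 1(c) gives
$$\lambda_{G'}(P)\log e\le J_{T'}(P)\le5\lambda_{G'}(P)\log e .$$
By Lemma 3, $|J_{S'}(P)-J_{T'}(P)|\le6k'\log e+1$ for every $P$. Thus $S'$ has $J^*=O((k'+\operatorname{tw}(G')+1)\log e)$. Apply Theorem 4 with $\kappa=e^5$, and use the same inequalities to bound the order of its output. **Q.E.D.**

### 3.3 Reconstructing the network

**Algorithm 1: Realization from a faulty projector**

*Input:* $\widehat\Pi$. *Output:* a graph $H$.

1. Start with the ordered partition having one unfinished part, the whole edge set.
2. For each unfinished part $P$, compute $\widehat\Pi_P$ from the original input as in Section 3.1.
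   - If Lemma 4 returns a graph $H_P$, mark $P$ as finished.
   - Otherwise, apply Corollary 1 to $\widehat\Pi_P$ and replace $P$, in place, by the two resulting parts.
3. Repeat step 2 until all parts are finished.
4. Return the disjoint union of the graphs $H_P$.

**Proof of Theorem 1.** We may assume $k\le e$. Then $\tau(k)\ge k$, and $\tau(ak)\le a\tau(k)$ for positive integers $a$.

A part with one edge always finishes. Each division reduces sizes by a factor of at least $20/19$, so there are $O(\log e)$ rounds. Dividing one part does not change $C_P$ or $k_P$ for any other part.

If $P$ is divided into $(P',P'')$, then $G_{P'}=G_P|P'$ and $G_{P''}=G_P/P'$. By Lemma 1(a) and Corollary 1, replacing $G_P$ by these two minors takes
$$O\big((k_P+\operatorname{tw}(G_P)+1)\log^3e\big)$$
edits. Only parts with $k_P\ge1$ are divided. By Theorem 3, each round has at most $10k$ such parts, and their values $k_P$ sum to at most $10k$. Summing over the rounds, the final partition satisfies
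$$\delta\Big(G,\bigsqcup_PG_P\Big)=O\big(\tau(k)\log^4e\big). \tag{11}$$

It remains to compare $G_P$ with $H_P$, because a faulty part may have passed the test. At most $k_P$ singular values of $\Pi_{G_P}-\Pi_{H_P}$ exceed $2e^{-7}\le e^{-6}$. Lemma 2(b) gives $\sum_Pd(G_P,H_P)\le12k$.

For the analysis only, continue to divide every inequivalent pair $(G',H')$ with at least two edges. Use a partition of order at most $\operatorname{tw}(G')+1$ in $G'$ with each side holding at least a third of the edges. Replace both graphs by the corresponding restriction and contraction. By Lemmas 1(a) and 2(a), this costs at most
$$4(\operatorname{tw}(G')+1)+6d(G',H')$$
edits, and does not increase the sum of the distances $d$.

Each round therefore has at most $12k$ inequivalent pairs and costs $O(\tau(k))$ edits. After $O(\log e)$ rounds, every inequivalent pair has one edge and needs one edit. Hence $\delta(\bigsqcup_PG_P,H)=O(\tau(k)\log e)$. Together with (11), this proves the theorem. **Q.E.D.**

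### 3.4 Reconstructing arborescence networks

Call a graph *radial* if deleting one node $E$ leaves a forest. Conservation graphs of arborescence networks are radial, and so are their minors.

**Lemma 7.** *One can decide in polynomial time whether a graph is equivalent to a radial graph, and construct one if so.*

**Proof.** Blocks can be treated separately and then joined at $E$. Self-loops and bridges are immediate. Any other block has a canonical tree decomposition into 3-connected graphs, polygons and bundles of parallel edges, glued along virtual edges. No two polygons and no two bundles are adjacent. This decomposition is determined by the cycle matroid [21] and can be computed in polynomial time [22].

In a radial block there is one bundle on $\{v,E\}$ for each node $v\ne E$ of degree at least three. The polygons come from the paths joining these nodes to one another or to $E$, unless the block is itself a polygon. So there is no 3-connected part, and each polygon has at most two virtual edges.

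Conversely, suppose these two conditions hold. By Whitney twists, make the virtual edges of each polygon adjacent, and glue the parts so that all virtual edges share one node $E$. Deleting $E$ leaves paths joined in a tree pattern. A twist preserves the cut space if the edges on the twisted side are reversed. **Q.E.D.**

**Proof of Theorem 2.** Modify Algorithm 1 so that a part finishes only if $H_P$ can be chosen radial. Parts with $k_P=0$ still finish, so the proof of Theorem 1 applies. Merge the environment nodes of the $H_P$ and discard isolated internal nodes. Since $\operatorname{tw}(G)\le2$, we obtain a radial graph $H$ with
$$d:=d(G,H)=O(k\log^4e).$$

Call a radial graph *branching* if all its internal nodes have degree at least three. The graph $G$ is branching. In a branching graph, the internal balances form a basis of the cut space, and two further properties hold.

(i) *The flow space is spanned by cycles of length $O(\log e)$.* Branching forces every node to be within $O(\log e)$ steps of $E$. Take the fundamental cycles of a breadth-first tree rooted at $E$.

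(ii) *A combination of internal balances that involves $u$ has at least $\deg u$ nonzero entries, and strictly more if it also involves another node $u'$.* The entry on an edge is the difference of the coefficients at its ends, with coefficient zero at $E$. There are $\deg u$ edge-disjoint paths from $u$ to $E$, and each contains a nonzero entry. There are also two edge-disjoint paths from $u'$ to $E$ leading away from $u$. Together they share edges with at most one of the former paths.

Let $A_H$ be the incidence matrix of $H$. The space $A_HZ(G)$ has dimension at most $d$. By (i), it is spanned by vectors with $O(\log e)$ nonzero entries, so it is supported on $O(d\log e)$ nodes. Every other node of $H$ has its balance in $B(G)$.

Merge the exceptional nodes into $E$, and call the result $H'$. Then $B(H')\subseteq B(G)$ and $d(G,H')=O(d\log e)$. By (ii), nonzero vectors of $B(G)$ have at least three nonzero entries, so $H'$ is branching. Applying the preceding argument with $H'$ in the role of $G$, all but $O(d\log^2e)$ internal balances of $G$ lie in $B(H')$.

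Let $b$ be one of these balances, and expand it in the internal balances of $H'$. Suppose at least two occur. By (ii), each has smaller support than $b$. Each lies in $B(G)$, so by (ii) again it is a combination of internal balances of $G$ with smaller support than $b$. This contradicts their linear independence. Hence $b$ is, up to sign, a balance of $H'$.

The graph $H'$ has no more internal nodes than $G$, so only $O(d\log^2e)$ internal nodes of $H$ are unmatched. List the internal balances of $H$ that have at least three nonzero entries, one of them opposite in sign to all the others. That entry identifies the incoming edge, and the others identify the outgoing edges. **Q.E.D.**

## 4. Illustrative Example

The following example shows that an error of order $k$ cannot be avoided. Let $k=2j$. In the network $G$, a source feeds a hub, the hub feeds nodes $v_1,\dots,v_{2j}$, and each of these feeds three sinks. Obtain $G'$ by moving one sink edge from $v_{2l-1}$ to $v_{2l}$, for $l=1,\dots,j$.

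The space $B(G)+B(G')$ is spanned by $B(G)$ and the unit vectors of the $j$ moved edges. These vectors are independent modulo $B(G)$, since deleting the moved edges leaves the conservation graph connected. Also $r(G)=r(G')$. Hence
$$\delta(G,G')\ge d(G,G')=k .$$

The input $\Pi_{G'}$ is $(k,0)$-close to both graphs. Any output is therefore at least $k/2$ edits from one of them. The graphs also differ in $k$ internal nodes. Thus Theorem 1 for bounded treewidth, and Theorem 2, are optimal up to logarithmic factors.

## 5. Time Complexity

We count arithmetic operations on real numbers, and treat exponentials and eigendecompositions as standard polynomial time primitives. Algorithm 1 examines fewer than $2e$ parts. Each needs a Schur complement, an eigendecomposition, the test of Lemma 4, and at most one call to Theorem 4 with $\kappa=e^5$. That call has polynomially many iterations, each consisting of a numerical integration and a convex quadratic program of polynomial size.

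Neither $k$ nor the treewidth is supplied to the algorithm, and neither enters the bound on its running time.

## 6. Noisy Measurements

Suppose $n_s$ samples are collected in the matrix
$$\mathbf Y=\mathbf X+\mathbf F+\mathbf N .$$
The columns of $\mathbf X$ are conserved flows. The columns of $\mathbf N$ are independent centred Gaussian vectors, independent of $\mathbf X$, with known covariance $\Sigma_e\preceq\sigma^2I$. The fault matrix $\mathbf F$ has rank at most $k$. Its entries may be arbitrarily large and may depend on $\mathbf X$ and $\mathbf N$. Each of the following contributes rank at most one:

- a meter with arbitrary readings, which alters one row;
- an arbitrarily corrupted sample, which alters one column;
- a common drift that affects every meter with its own sensitivity;
- an unmetered leak or theft at a node, which adds a varying multiple of a fixed path from $E$ to that node.

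Assume that the diagonal entries of $\mathbf X\mathbf X^T/n_s$ are at most $\beta$, and that all but $k$ of its eigenvalues on $Z(G)$ are at least $\alpha>0$. The exceptions allow for $k$ unexcited directions, such as those caused by fixed split ratios or by voltage laws around $k$ loops.

Let $\widehat\Pi$ project onto the eigenvectors of $W=\mathbf Y\mathbf Y^T/n_s-\Sigma_e$ with eigenvalue below $\alpha/2$.

**Theorem 5.** *There is an absolute constant $c$ such that, if $n_s\ge e^c(\beta\sigma^2+\sigma^4)/\alpha^2$, then $\widehat\Pi$ is $(9k,e^{-66})$-close to $G$ with probability at least $0.99$. On this event the bounds of Theorems 1 and 2 hold.*

**Proof.** Let $\Xi=(\mathbf X\mathbf N^T+\mathbf N\mathbf X^T+\mathbf N\mathbf N^T)/n_s-\Sigma_e$. Each entry has mean zero and variance $O((\beta\sigma^2+\sigma^4)/n_s)$. Put $\eta=e^{-66}$. Markov's inequality for $\|\Xi\|_F^2$ gives $\|\Xi\|\le\alpha\eta/2$ with the stated probability.

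Obtain $W_0$ from $\mathbf X\mathbf X^T/n_s$ by raising the exceptional eigenvalues on $Z(G)$ to $\alpha$. The terms of $W$ involving $\mathbf F$ have total rank at most $2k$. Hence
$$W=W_0+\Xi+\Gamma,\qquad\operatorname{rank}\Gamma\le3k .$$

Since $W_0\Pi_G=0$,
$$W(I-\widehat\Pi)\Pi_G=(I-\widehat\Pi)(\Xi+\Gamma)\Pi_G .$$
On the range of $I-\widehat\Pi$, the inverse of $W$ has norm at most $2/\alpha$. So at most $3k$ singular values of $(I-\widehat\Pi)\Pi_G$ exceed $\eta$.

The quadratic form $W$ is at least $\alpha/2$ on unit vectors of $Z(G)\cap\ker\Gamma$, so $\operatorname{rank}\widehat\Pi\le r(G)+3k$. Let $j$ count the singular values of $\widehat\Pi\Pi_G$ that are at least $\sqrt{1-\eta^2}$. The matrices $(I-\widehat\Pi)\Pi_G$ and $\widehat\Pi(I-\Pi_G)$ have respectively $r(G)-j$ and $\operatorname{rank}\widehat\Pi-j$ singular values above $\eta$. These numbers are at most $3k$ and $6k$, and (1) completes the proof. **Q.E.D.**

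## 7. Results and Discussions

For $k=0$, Theorem 2 recovers the arborescence exactly, as in [1]. As $k$ grows, the loss is proportional to $k$ up to logarithmic factors. For networks of bounded treewidth and for planar networks, the number of edits is $o(e)$ even with $e/\mathrm{polylog}(e)$ adversarial faults. No assumption is made on the largest node degree or on the location and size of the faults.

The results have two limitations. Theorem 1 gives no useful bound for networks of linear treewidth, such as expanders, and we do not know whether a polynomial time algorithm can achieve $k\,\mathrm{polylog}(e)$ edits on every network. Also, the polynomials in the running time, noise tolerance and sample size are large, so the algorithm as stated is not intended for direct numerical use.

## 8. Conclusions

Reconstruction of conserved networks can be made tolerant to arbitrary low-rank faults in polynomial time. Conditioning each group of meters on the preceding groups confines $k$ faults to $O(k)$ groups. Approximate minimization of Gaussian mutual information chooses these groups along small separations of the unknown graph. Exact graph realization then applies to the remaining groups. For arborescence networks and networks of bounded treewidth, the resulting error is the best possible up to logarithmic factors.
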